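# EQUILIBRIUM PROGRAMMING: A COMPLEXITY TRICHOTOMY UNDER LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

A fixed equilibrium model on a product of polytopes is repeated on many markets, and each participant links its decisions by arbitrary linear constraints. The objective function is a rational polynomial, convex in the optimization variable. For every such model, the computation of an approximate equilibrium is shown to be polynomially solvable, CLS-complete, or PPAD-complete, and an explicit criterion separates the three cases. For models with a strongly connected dependence graph, the first case is exactly the one in which a suitably weighted forecast method is stable under all linear constraints.

## 1. INTRODUCTION

Most convergence theorems for equilibrium problems assume some form of monotonicity or the existence of a potential. Antipin [1], calling for a theory of equilibrium methods on a par with that of optimization, proved the convergence of a forecast (extragradient) process with Lagrange multipliers under a condition of the first kind. He also remarked, without proof, that the process needs such a condition. Behind this remark lies a question about all methods: which objective functions allow an equilibrium to be computed efficiently, whatever the constraints?

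We answer this question for rational polynomial objective functions and linear constraints. The model, for example a game of $k$ players with convex costs, is fixed. The input consists of the number of markets on which it is repeated, each participant's constraints, and the accuracy. The participants split into groups, the strongly connected components of their dependence graph. Two conditions on a group turn out to matter:

- **(M)** The group is monotone after its members are given positive weights.
- **(S)** After weighting, one part of the group minimizes a common function and the other part, possibly empty, maximizes it. The function is jointly concave in the maximizers' variables.

Theorem 1 states that the problem is polynomially solvable if all groups satisfy (M). It is CLS-complete if each group satisfies (M) or (S) and some group violates (M). In every other case it is PPAD-complete. For example, the multimarket Cournot duopoly with inverse demand $a-Q^\beta$, $\beta$ a positive integer, is polynomially solvable for $\beta\le7$ and PPAD-complete for $\beta\ge8$. Theorem 2 gives a precise form of Antipin's remark for models with a single group.

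The tractable structures themselves are known. Condition (M) is the nonstrict form of Rosen's condition [2]. Condition (S) covers weighted potential games [3] and games of a team against an adversary [4]. Individual instances with a Minty solution are also polynomially solvable [5]. Hardness is known for particular families: network games mixing coordination and zero-sum edges [6], two-team games with independent adversaries [7], quadratic programs [8], and min-max problems on product sets [9, 10]. The closest general result is that of Chen, Paparas, and Yannakakis [11], who derive PPAD-hardness for Arrow–Debreu markets from one nonmonotone market together with linear traders. We know of no earlier exhaustive classification of equilibrium models in the manner of Schaefer's theorem on satisfiability [12].

The proof rests on two observations. Any failure of (M) lets some participant imitate a concave cost. Any failure of symmetry around a cycle then lets it imitate an arbitrary linear operator. The remaining hard case, two nonconvex teams, is treated with a device of Bernasconi and Castiglioni [9].

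## 2. FORMULATION OF THE PROBLEM

Let $\Omega=\Omega_1\times\dots\times\Omega_k$, where $\Omega_i\subset\mathbb R^{d_i}$ are rational polytopes with nonempty interior. A *model* is this decomposition together with a polynomial $\Phi(v,w)$ that has rational coefficients and is convex in $w\in\Omega$ for each $v\in\Omega$. All constants below may depend on the model.

An *instance* is given by a number $N$ of markets, written in unary, and by nonempty sets

$$D_i=\{w_i=(w_i^1,\dots,w_i^N)\in\Omega_i^N\mid g_i(w_i)\le0\},\qquad i=1,\dots,k,$$

where the $g_i$ are rational affine vector functions. Put $D=D_1\times\dots\times D_k$. An equilibrium is a point

$$v^*\in\operatorname{Argmin}\Big\{\sum_{\nu=1}^N\Phi(v^{*\nu},w^\nu)\ \Big|\ w\in D\Big\}.\tag{2.1}$$

For $k=1$ this is the problem of [1] with joint linear constraints. A game with costs $f_i$, convex in the player's own variable, corresponds to

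$$\Phi(v,w)=\sum_{i=1}^kf_i(w_i,v_{-i}).\tag{2.2}$$

Then (2.1) defines the Nash equilibria of the multimarket game with private constraints. Markets with different parameters are covered as well: the parameters can be assigned to a dummy participant and fixed by its constraints.

Put $F(x)=\nabla_w\Phi(x,x)=(F_1(x),\dots,F_k(x))$ and $F^N(v)=(F(v^1),\dots,F(v^N))$. A point $v\in D$ is an *$\varepsilon$-solution* for an operator $T$ on $D$ if

$$\langle T(v),v-w\rangle\le\varepsilon\qquad\forall w\in D.\tag{2.3}$$

We denote by $\mathrm{EP}(\Phi)$ the problem of finding a rational $\varepsilon$-solution for $F^N$, given an instance and $\varepsilon>0$ in binary. By convexity, such a point attains the minimum in (2.1) to within $\varepsilon$. Conversely, by smoothness, an error $\varepsilon\le1$ in (2.1) gives an error $O(\sqrt{N\varepsilon})$ in (2.3).

On a product set, (2.3) can be tested in each factor separately, and the errors of the factors add up. Multiplying the blocks of $T$ by positive constants therefore changes the accuracy only by a constant factor.

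Recall that PPAD is the complexity class of approximate Brouwer fixed points, and PLS is the class of local search problems with polynomial-time objective and neighbor functions. We use the following known results.

**(F1)** $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [13], and PLS is closed under polynomial-time Turing reductions [14].

**(F2)** For a polynomial-time computable, uniformly Lipschitz family of self-maps $\Gamma$ of cubes, finding $v$ with $|\Gamma(v)-v|\le\eta$ is in PPAD [15].

**(F3)** Let $T$ be a bounded, polynomial-time computable operator on a rational polytope. The ellipsoid method finds points $v_s$ of the polytope and convex weights $\theta_s$ such that $\sum_s\theta_s\langle T(v_s),v_s-w\rangle\le\eta$ for all its points $w$. The time is polynomial in the input length, the logarithm of the bound, and $\log(1/\eta)$ [16, 17].

**(F4)** Finding an $\varepsilon$-KKT point of a quadratic polynomial on $[0,1]^n$, with $\varepsilon$ in binary, is CLS-complete [8].

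## 3. MONOTONE AND SIGNED-POTENTIAL GROUPS

Let $J(x)$ be the Jacobian of $F$, with blocks $J_{ij}=\partial F_i/\partial x_j$. The *dependence graph* has an arc from $i$ to $j$ if $J_{ij}\not\equiv0$. Its strongly connected components are called *groups*.

**Definition 1.** *A group $C$ satisfies condition* (M) *if there are weights $\lambda_i>0$ such that*

$$\sum_{i,j\in C}\lambda_i\langle h_i,J_{ij}(x)h_j\rangle\ge0\qquad\forall x\in\Omega,\ \forall h.\tag{3.1}$$

*It satisfies condition* (S) *if there are numbers $\sigma_i\ne0$ such that*

$$\sigma_iJ_{ij}(x)=\sigma_jJ_{ji}(x)^\top\qquad\forall x\in\Omega,\ \forall i,j\in C,\tag{3.2}$$

*and, on the possibly empty set $C^-=\{i\in C\mid\sigma_i<0\}$,*

$$\sum_{i,j\in C^-}|\sigma_i|\langle h_i,J_{ij}(x)h_j\rangle\ge0\qquad\forall x\in\Omega,\ \forall h.\tag{3.3}$$

Both conditions are first-order statements about real numbers with rational coefficients. By Tarski's theorem they are decidable, and the $\lambda_i$ can be taken algebraic. The $\sigma_i$ can be taken rational, because (3.2) fixes their ratios along the arcs. Note also that $F_i\not\equiv0$ for every member of a group violating (M).

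We now describe what can be built when these conditions fail. Consider scalar variables $t_1,\dots,t_m$, each owned by a participant. A matrix is *admissible* if it has the form

$$A=\sum_\nu U_\nu^\top J(x^\nu)U_\nu.\tag{3.4}$$

Here the $x^\nu$ are rational interior points of $\Omega$, the matrices $U_\nu$ are rational, and column $a$ of each $U_\nu$ vanishes outside the block of the owner of $t_a$.

**Definition 2.** *A cell is obtained from an admissible matrix by dividing the variables into external and internal ones and adding nonnegative rationals to the internal diagonal entries. The resulting internal block $A_{22}$, which may be empty, must have all principal minors positive. The response of the cell is*

$$E=A_{11}-A_{12}A_{22}^{-1}A_{21}.$$

*A participant is active if some cell has a single external variable, owned by this participant, and a negative response.*

All variables of a cell are understood to be owned within one group. We shall use the expansion

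$$\det(A+\operatorname{diag}e)=\sum_I\det A_{II}\prod_{a\notin I}e_a,\tag{3.5}$$

in which the empty minor equals 1.

**Property 1.** *If an admissible matrix with owners in one group has a negative principal minor, then the owner of one of its variables is active.*

Indeed, take a minimal principal submatrix with negative determinant. It is admissible. Declare one variable external and add a small $\eta>0$ to the other diagonal entries. By minimality and (3.5), all principal minors of the internal block become positive, while the full determinant stays negative. The response is the ratio of the full determinant to the internal one, so it is negative.

**Property 2.** *If a group $C$ violates* (M), *then some admissible matrix with one variable for each member of $C$ has a negative principal minor. In particular, $C$ contains an active participant.*

The argument is of the kind used to prove exactness of the S-procedure [18]. Finite sums of the vectors

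$$q(x,h)=\Big(\sum_{j\in C}\langle h_i,J_{ij}(x)h_j\rangle\Big)_{i\in C},\qquad x\in\Omega,$$

form a convex cone. Suppose it misses the open negative orthant. Separation then gives a nonzero $\lambda\ge0$ satisfying (3.1). If $\lambda_i>0=\lambda_j$, take $h$ supported on blocks $i$ and $j$. The left side of (3.1) is affine in $h_j$, which forces $J_{ij}\equiv0$. Strong connectivity therefore gives $\lambda>0$, contrary to the hypothesis.

Hence some sum $\sum_\nu q(x^\nu,h^\nu)$ has all components negative. By continuity, the data can be taken rational and the points interior. The admissible matrix $A_{ij}=\sum_\nu\langle h_i^\nu,J_{ij}(x^\nu)h_j^\nu\rangle$ satisfies $e:=-A\mathbf1>0$. Since $A+\operatorname{diag}e$ annihilates $\mathbf1$, formula (3.5) shows that $A$ has a negative principal minor.

**Property 3.** *If a group violates both* (M) *and* (S), *then there is a cell with two external variables of one of the following kinds:*

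1. *both are owned by the same active participant, and $E_{12}\ne E_{21}$;*
2. *they are owned by two different active participants, and $E_{12}E_{21}<0$.*

To prove this, define a *link* from $i$ to $j$, where $i=j$ is allowed, as a rational interior point $x$ together with rational vectors $u\in\mathbb R^{d_i}$ and $u'\in\mathbb R^{d_j}$. Its coefficients are

$$b=\langle u,J_{ij}(x)u'\rangle,\qquad c=\langle u',J_{ji}(x)u\rangle.$$

For a chain $\pi$ of consecutive links in $C$, let $b(\pi)$ and $c(\pi)$ be the products of these coefficients. Reversing a chain interchanges them.

A chain of $m\ge1$ links defines an admissible tridiagonal matrix on variables $t_0,\dots,t_m$. Link $s$ contributes one term of (3.4), with columns $u,u'$ at $t_{s-1},t_s$. Declare $t_0,t_m$ external and add large numbers to the other diagonal entries. This gives a cell, and the cofactor formula for $A_{22}^{-1}$ yields

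$$(E_{12},E_{21})=\frac{(-1)^{m-1}}{\det A_{22}}\,\big(b(\pi),c(\pi)\big).\tag{3.6}$$

Let $i_0$ be active. If some closed chain at $i_0$ has $b(\pi)\ne c(\pi)$, we have a cell of the first kind.

Otherwise we argue as in Kolmogorov's reversibility criterion. For each $j\in C$, choose a chain $\pi_j$ from $i_0$ to $j$ with $b(\pi_j)\ne0$. It extends to a closed chain with $b\ne0$, so $c(\pi_j)\ne0$. Put $\sigma_j=b(\pi_j)/c(\pi_j)$. For any link from $i$ to $j$, the closed chain formed by $\pi_i$, this link, and the reverse of $\pi_j$ gives $\sigma_ib=\sigma_jc$. Thus (3.2) holds.

Since (S) fails, inequality (3.3) fails for both $\sigma$ and $-\sigma$. On each of the two sign classes there is therefore an admissible matrix $A_{ij}=\langle h_i,J_{ij}(x)h_j\rangle$ for which the symmetric matrix $(|\sigma_i|A_{ij})$ is not positive semidefinite. That matrix has a negative principal minor, and hence so does $A$. By Property 1, there are active participants $i,j$ with $\sigma_i>0>\sigma_j$. A chain from $i$ to $j$ with $b(\pi)\ne0$ satisfies $\sigma_ib(\pi)=\sigma_jc(\pi)$, and (3.6) gives a cell of the second kind.

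## 4. EXAMPLES

We evaluate the conditions for several models. The complexity statements follow from Theorem 1 below.

*Joint constraints.* For $k=1$, condition (M) says that $F$ is monotone, and (S) says that $F$ is a gradient. The problem is polynomially solvable for monotone $F$, CLS-complete for the gradient of a nonconvex function, and PPAD-complete otherwise.

*Two players.* Let (2.2) describe two players who depend on each other. The blocks $J_{ii}$ are positive semidefinite, so (3.2) with opposite signs implies (M). The CLS-complete models are thus the weighted potential games that violate (M).

*Inverse optimization.* Following [1, (2.5)], let the first player minimize $\langle p,f(x)\rangle$ over $x$, and let the second maximize $\langle p,G(x)-d\rangle$ over $p\in[0,1]^m$. Here $f$ and $G$ are nonconstant rational polynomial maps, and the components of $f$ are convex. We have $J_{12}=\nabla f^\top$, $J_{21}=-\nabla G$, and $J_{22}=0$. The multimarket problem is polynomially solvable if $\nabla G\equiv\rho\nabla f$ with $\rho>0$, which is the Lagrangian case. It is CLS-complete if this identity holds with $\rho<0$, and PPAD-complete otherwise.

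*Teams.* For actions in $[0,1]$, take

$$f_1=-x_1x_2,\qquad f_2=-x_1x_2+x_2x_3,\qquad f_3=-x_2x_3.$$

Condition (M) fails on the first two players, but (S) holds with $\sigma=(1,1,-1)$. The problem is CLS-complete. Now add a player with $f_4=-x_3x_4$, and add the same term to $f_3$. Then (3.2) forces $\sigma$ to be proportional to $(1,1,-1,-1)$, and (3.3) fails for either sign. The problem becomes PPAD-complete.

*Cournot oligopoly.* Let $k\ge2$, $x_i\in[0,1]$, $Q=\sum_ix_i$, and $f_i=x_i(Q^\beta-a)$, where $a$ is rational and $\beta\ge1$ is an integer. The duopoly of [1] has $\beta=1$. For $Q>0$,

$$J(x)=\beta Q^{\beta-1}(I+u\mathbf1^\top),\qquad u_i=1+(\beta-1)x_i/Q.$$

The weights satisfying (3.1) form a convex set invariant under permutations, so it suffices to test equal weights (compare [19]). The least eigenvalue of the symmetric part of $I+u\mathbf1^\top$ is $\frac12(k+\beta+1-\sqrt k\,|u|)$. The largest value of $|u|^2$ is $\beta^2+k-1$. Hence (M) is equivalent to

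$$\beta\le\frac{3k+1}{k-1}.\tag{4.1}$$

For $\beta>1$ the ratio $J_{ij}/J_{ji}=u_i/u_j$, $i\ne j$, is not constant, so (S) fails. The problem is polynomially solvable when (4.1) holds and PPAD-complete when it does not.

## 5. SIMULATION OF AUXILIARY PROBLEMS

A *box problem* asks for an $\varepsilon$-solution, $0<\varepsilon<1$, on a product of intervals, for an operator with rational data of the form

$$T(t)=Mt+\nabla\psi(t),\qquad\psi(t)=\sum_a(\kappa_{a1}t_a+\kappa_{a2}t_a^2+\kappa_{a4}t_a^4),\quad\kappa_{a2},\kappa_{a4}\ge0.\tag{5.1}$$

Let an integer $B\ge2$ bound the number of data and their absolute values. We write $\mathrm{poly}$ for a positive quantity bounded by a fixed polynomial in $B$.

A class of box problems is *simulated* if each of its members can be converted in polynomial time into an input of $\mathrm{EP}(\Phi)$, with accuracy at least $\varepsilon^{O(1)}/\mathrm{poly}$, whose solutions yield $\varepsilon$-solutions of the box problem in polynomial time.

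**Lemma 1.** *Fix a group $C$ violating* (M) *and a finite set of rational interior points of $\Omega$. The box problems in which $M$ is given in the form* (3.4), *with these points and with owners in $C$, are simulated.*

**Proof.** Let $\delta>0$ be a small rational. We first replace $\psi$ by a linear function, using the logarithmic-size polyhedral approximation of the parabola (see [20, 21]). Take the least $p$ with $4^{-p}\le\delta$. For $z_0\in[0,1]$, impose

$$0\le z_s\le2\min\{z_{s-1},1-z_{s-1}\},\quad s=1,\dots,p,\qquad r=z_0-\sum_{s=1}^p4^{-s}z_s.\tag{5.2}$$

For $\varphi(z)=z(1-z)$ we have

$$\varphi(z_{s-1})\ge\varphi(z_s/2)=\tfrac14\big(z_s+\varphi(z_s)\big),$$

with equality when $z_s$ is maximal. Therefore $z_0^2\le r\le1$ always, and $r\le z_0^2+\delta$ for the maximal choice.

Give the owner of $t_a$ two copies of (5.2). The first has $|t_a|/B\le z_0\le1$ and output $r_a$. The second starts from $r_a$ and has output $r_a'$. Let $z$ denote all the new variables, and put

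$$\Lambda_i(t,z)=\sum_{a\text{ owned by }i}(\kappa_{a1}t_a+\kappa_{a2}B^2r_a+\kappa_{a4}B^4r_a'),\qquad\Lambda=\sum_{i\in C}\Lambda_i.$$

Then $\Lambda(t,z)\ge\psi(t)$. For each $t$, some feasible $z$ gives $\Lambda(t,z)\le\psi(t)+\delta\,\mathrm{poly}$.

For each $i\in C$, fix a rational interior point $x^{(i)}$ and a rational vector $h^{(i)}$, supported in block $i$, with $\langle F(x^{(i)}),h^{(i)}\rangle=1$. Define $v(t,z)$ by listing the states of its markets:

1. $x^\nu+\delta U_\nu t$ and $x^\nu-\delta U_\nu t$, for each term of (3.4);
2. $x^{(i)}+2\delta^2\Lambda_i(t,z)h^{(i)}$, for each $i\in C$;
3. $x^{(i)}+\delta^4\zeta h^{(i)}$, for each coordinate $\zeta$ of $(t,z)$, where $i$ is its owner.

For $\delta\le1/\mathrm{poly}$ all these states lie in $\Omega$. The map $v(t,z)$ is affine, and its block $i$ depends only on the variables of participant $i$. Those variables can be read off from the markets of the third kind. The image of the feasible set is therefore a product $D_1\times\dots\times D_k$ of polytopes with explicit linear descriptions. Participants outside $C$ get singletons.

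Let $v=v(t,z)$ and $w=v(t',z')$. The constant terms of $F$ cancel in each pair of markets of the first kind. There are $O(B\log(1/\delta))$ markets of the third kind. Taylor's formula gives

$$\langle F^N(v),v-w\rangle=2\delta^2\big[\langle Mt,t-t'\rangle+\Lambda(t,z)-\Lambda(t',z')+O(\delta\,\mathrm{poly})\big].$$

If $v$ is a $\delta^3$-solution, choosing the best $z'$ yields

$$\langle Mt,t-t'\rangle+\psi(t)-\psi(t')\le\delta\,\mathrm{poly}\qquad\forall t'.$$

Replace $t'$ by $t+\sqrt\delta(t'-t)$ and expand $\psi$ at $t$. This gives $\langle T(t),t-t'\rangle\le\sqrt\delta\,\mathrm{poly}$. It remains to take $\delta=\varepsilon^2/\mathrm{poly}$. $\square$

**Lemma 2.** *If some group violates* (M), *the box problems with symmetric $M$ are simulated. If some group violates both* (M) *and* (S), *then for some fixed rational $\rho>0$ so are the box problems with*

$$M=\begin{pmatrix}M_{11}&M_{12}\\-\rho M_{12}^\top&M_{22}\end{pmatrix},\qquad M_{11}=M_{11}^\top,\quad M_{22}=M_{22}^\top.\tag{5.3}$$

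**Proof.** To *attach* a cell, substitute linear forms $Vt$ for its external variables, each form involving only variables of the same owner as the external variable it replaces. Introduce a new copy $y$ of the internal variables. Let $y$ range over a box containing all values of $y^*(t)=-A_{22}^{-1}A_{21}Vt$. The cell contributes $V^\top(A_{11}Vt+A_{12}y)$ to the operator in $t$, and the operator in $y$ is $A_{22}(y-y^*(t))$. Problems assembled in this way are covered by Lemma 1, the added diagonal entries being absorbed in $\psi$.

Since the principal minors of $A_{22}$ are positive, $\max_au_a(A_{22}u)_a>0$ for all $u\ne0$ [22]. By compactness, this maximum is at least a positive constant times $|u|^2$. At an $\eta$-solution, testing each $y_a$ against $y_a^*(t)$ thus gives $|y-y^*(t)|=O(\sqrt\eta)$. The cell therefore contributes $V^\top EVt$, up to an error $\sqrt\eta\,\mathrm{poly}$. It suffices to write $M$ as a sum of such matrices and a nonnegative diagonal matrix, using finitely many fixed cells, and to take $\eta=\varepsilon^2/\mathrm{poly}$.

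Let $-\gamma<0$ be the response of the cell of an active participant who owns $t_a$ and $t_b$. With $Vt=t_a+\theta t_b$, this cell adds $-\gamma\theta$ to the entries $(a,b)$ and $(b,a)$. A cell of Property 3 with $Vt=(t_a,\theta t_b)$ adds $\theta E_{12}$ and $\theta E_{21}$ to them. Neither changes any other off-diagonal entry. There are three cases.

- For symmetric $M$, give all variables to an active participant, which exists by Property 2. The first operation produces all off-diagonal entries.
- With a cell of the first kind, do the same with its active participant. The vectors $(1,1)$ and $(E_{12},E_{21})$ are independent, so arbitrary off-diagonal entries can be produced.
- With a cell of the second kind, give the two blocks of variables in (5.3) to its two active participants, and put $\rho=-E_{21}/E_{12}$. The second operation produces the cross blocks, and the first produces the other off-diagonal entries.

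Finally, attach the cell of the owner of $t_a$ with $Vt=\theta t_a$, where $\theta$ is large enough to push the $a$th diagonal entry below $M_{aa}$. Restore the required value by increasing $\kappa_{a2}$. All data remain bounded by $\mathrm{poly}$. $\square$

The next lemma supplies hard problems of the form (5.3). Its central device, a grid of quadratic penalties some of which nearly cancel an unknown feedback term, is due to Bernasconi and Castiglioni [9]; see also [10]. We claim no novelty for it and give a proof because this particular form is needed.

**Lemma 3.** *For every fixed rational $\rho>0$, box problems with matrices* (5.3) *are PPAD-hard, even when $B$ and $1/\varepsilon$ are polynomially bounded in the input length.*

**Proof.** We reduce from the PPAD-complete problem Pure-Circuit [23]. There are $n$ nodes, each the output of exactly one gate. Values in $\{0,1,\bot\}$ must be assigned to them subject to the following rules.

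- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

The three nodes of a gate are distinct. To the output $q$ of a NOR gate with inputs $a,b$ assign the form $\ell_q(z)=\frac12-z_a-z_b$. To the outputs of a PURIFY gate with input $a$ assign $z_a-\frac13$ and $z_a-\frac23$. Let $L$ be the linear part of the affine map $\ell$. Call $z\in[0,\infty)^n$ *consistent* if, for all $q$,

$$\ell_q(z)\ge\tfrac18\ \Rightarrow\ z_q\ge\tfrac78,\qquad\ell_q(z)\le-\tfrac18\ \Rightarrow\ z_q\le\tfrac18.\tag{5.4}$$

A consistent vector solves the circuit if we read $z_q\le\frac18$ as 0, $z_q\ge\frac78$ as 1, and other values as $\bot$. For PURIFY, note that one of its two forms always has absolute value at least $\frac16$.

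Put $K=2^{15}n$, $R=c_0n^3$, and $\varepsilon=1/(15K^2R)$, where $c_0$ is a large absolute integer. For each node $q$ and each integer $m$ with $|m|\le KR$, a minimizer controls $s_q\in[0,1]$ and $x^{qm}\in[0,1]^n$, and a maximizer controls $y^{qm}\in[0,1]^n$. Set

$$\Delta^{qm}=y^{qm}-x^{qm},\qquad H_q=\sum_m\langle\ell(x^{qm}),\Delta^{qm}\rangle,\qquad z_q=\frac1{24n}\sum_m|\Delta^{qm}|^2,$$

$$f=\sum_qs_q\big(H_q-R\,\ell_q(z)\big)-\sum_{q,m}\frac m{2K}|\Delta^{qm}|^2.$$

This is a cubic polynomial. Take an $\varepsilon$-solution for its saddle operator $(\nabla_{s,x}f,-\nabla_yf)$. We claim that either some $x^{qm}$ or the vector $z$ is consistent.

Dropping the indices $q,m$, we have

$$\nabla_yf=s_q\ell(x)-\omega\Delta,\qquad\nabla_xf=s_q\big(L^\top\Delta-\ell(x)\big)+\omega\Delta,$$

where

$$\omega=\frac mK+\frac R{12n}\sum_rs_rL_{rq}.$$

For fixed $q$, the numbers $\omega$ form a progression with step $1/K$ and at most $3KR$ terms. Its shift is at most $R/12$ in absolute value. Hence at least $K$ terms satisfy $|\omega|\le1$, and at most two satisfy $|\omega|<1/K$.

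Test $y$ against $x$, and $x$ against $y$, in (2.3). Since $|\ell(x)|\le2\sqrt n$ and $|L\Delta|\le2\sqrt n$, the two inequalities give

$$|\omega|\,|\Delta|^2\le4\sqrt n\,s_q|\Delta|+\varepsilon.\tag{5.5}$$

Thus $|\Delta|\le\varepsilon+5\sqrt n/|\omega|$. Use $|\Delta|\le\sqrt n$ for the two exceptional terms and sum the harmonic series for the others:

$$|H_q|\le2\sqrt n\,\big[2\sqrt n+3KR\varepsilon+10\sqrt n\,K(1+\ln3KR)\big]=O(n^2\ln(2nR)).$$

Choose $c_0$ so that this bound is at most $R/8-1$ for all $n$. Now suppose that no $x^{qm}$ is consistent. We check (5.4) for $z$.

If $\ell_q(z)\le-\frac18$, then $\partial f/\partial s_q\ge1$, so $s_q\le\varepsilon$. By (5.5), $|\omega||\Delta|^2\le5n\varepsilon$. Hence $\sum_m|\Delta^{qm}|^2\le2n+3KR\cdot5nK\varepsilon=3n$, and $z_q\le\frac18$.

If $\ell_q(z)\ge\frac18$, then similarly $s_q\ge1-\varepsilon\ge\frac12$. Take $m$ with $|\omega|\le1$. The vector $x=x^{qm}$ violates (5.4) at some node $r$, say $\ell_r(x)\ge\frac18$ and $x_r<\frac78$; the other case is symmetric. If $|\Delta|\le\frac1{32}$, then $\partial f/\partial y_r\ge\frac1{32}$ and $1-y_r\ge\frac3{32}$, contrary to (2.3). So $|\Delta|>\frac1{32}$ for at least $K$ indices, and $z_q\ge2^{-10}K/(24n)>\frac78$. The claim is proved.

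It remains to bring $f$ to the form (5.1). Pad each monomial to four factors with ones and apply the identity

$$384\,a_1a_2a_3a_4=\sum_{e\in\{\pm1\}^4}e_1e_2e_3e_4\,(e_1a_1+\dots+e_4a_4)^4.$$

This gives $f=\sum_r\beta_r\xi_r^4$, with polynomially many affine forms $\xi_r$ taking values in $[-1,1]$ and polynomially bounded $\beta_r\ne0$. Replace each term by

$$\beta_r\big[t_r^4+\tfrac W2(t_r-\xi_r)^2\big],\qquad t_r\in[-1,1].$$

Give $t_r$ to the minimizer if $\beta_r>0$ and to the maximizer otherwise.

The bracket is minimized at a point $t_r^*$ between $0$ and $\xi_r$, where $W(\xi_r-t_r^*)=4(t_r^*)^3$. At an $\eta$-solution of the new problem, $W|\beta_r|(t_r-t_r^*)^2\le\eta$. Therefore

$$|\beta_rW(\xi_r-t_r)-4\beta_r\xi_r^3|\le48|\beta_r|/W+\sqrt{W|\beta_r|\eta}.$$

Take first $W$ and then $1/\eta$ polynomially large. The gradients in the old variables are then close enough to those of $f$ that these variables form an $\varepsilon$-solution for $f$. After the maximizer's block is multiplied by $\rho$, the new saddle operator has the form (5.1), (5.3). $\square$

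## 6. CLASSIFICATION OF MODELS

**Theorem 1.** *Let $\Omega$ be a product of rational polytopes with nonempty interior. Let $\Phi(v,w)$ be a fixed polynomial with rational coefficients, convex in $w\in\Omega$ for every $v\in\Omega$.*

1. *If every group satisfies* (M), *then $\mathrm{EP}(\Phi)$ is solvable in polynomial time.*
2. *If every group satisfies* (M) *or* (S), *and some group violates* (M), *then $\mathrm{EP}(\Phi)$ is CLS-complete. It is solvable in time polynomial in the input length and $1/\varepsilon$.*
3. *If some group violates both conditions, then $\mathrm{EP}(\Phi)$ is PPAD-complete, even for $\varepsilon=1$.*

**Proof.** We begin with the upper bounds and assume $\varepsilon\le1$. Let $\pi_D$ denote the projection onto $D$. The map $\Gamma(v)=\pi_D(v-F^N(v))$ is uniformly Lipschitz on a cube containing $\Omega^N$, and convex quadratic programming computes it in polynomial time. If $|\Gamma(v)-v|\le\eta$, the projection inequality shows that $\Gamma(v)$ is an $O(\eta\sqrt N)$-solution. By (F2), the problem always belongs to PPAD.

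Order the groups so that each depends only on itself and on earlier groups. It suffices to solve their problems successively with accuracy $\varepsilon/k$, the earlier variables being fixed.

For a group satisfying (M), the operator $T=(\lambda_iF_i^N)_{i\in C}$ is monotone. Apply (F3), replacing the algebraic weights by sufficiently accurate rational ones, and put $\bar v=\sum_s\theta_sv_s$. By monotonicity,

$$\langle T(w),\bar v-w\rangle\le\sum_s\theta_s\langle T(v_s),v_s-w\rangle\le2\eta$$

for every feasible $w$. Substituting $w=\bar v+\theta(w'-\bar v)$, $0<\theta\le1$, gives

$$\langle T(\bar v),\bar v-w'\rangle\le2\eta/\theta+O(\theta N).$$

So $\bar v$ is an $O(\sqrt{N\eta})$-solution. This proves assertion 1.

For a group satisfying (S), identity (3.2) gives a rational polynomial $\Pi$ with $\nabla_i\Pi=\sigma_iF_i^N$ for $i\in C$. Write $x\in X$ for the variables with $\sigma_i>0$ and $y$ for the others. The weighted operator $(|\sigma_i|F_i^N)$ equals $(\nabla_x\Pi,-\nabla_y\Pi)$, and $\Pi$ is concave in $y$ by (3.3). The Hessian of $\Pi$ is block diagonal over the markets, so its norm is bounded by an integer constant $\mu>0$. Put $\Theta(x)=\max_y\Pi(x,y)$.

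Given $x\in X$, the function $\Pi(x',y')+\mu|x'-x|^2$ is convex-concave. The preceding argument finds an $\eta$-solution $(x',y')$ for its saddle operator in polynomial time. Then

$$\Theta(x')+\mu|x'-x|^2\le\Pi(x,y')+\eta\le\Theta(x)+\eta.\tag{6.1}$$

If $\mu|x'-x|^2\le5\eta$, the point $(x',y')$ is an $O(\sqrt{N\eta})$-solution of the group's problem. Otherwise $\Theta(x')<\Theta(x)-4\eta$. Take $\eta$ to be a small constant times $\varepsilon^2/N$.

This defines a local search problem. Its states are the points $\hat x$ of a dyadic grid in a cube containing $X$, and we put $x=\pi_X(\hat x)$. The value of a state is $\Theta(x)$, computed to within $\eta$ by concave maximization. Its neighbor is the rounding of $x'$. Choose the grid so fine that rounding and projecting change $\Theta$ by at most $\eta$.

By (6.1), every state either yields a solution or has a neighbor whose value is smaller by more than $\eta$. The group's problem is thus in PLS, and the search ends after $O(N/\eta)$ steps. With (F1), this proves the upper bounds in assertion 2.

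We turn to the lower bounds. If some group violates (M), Lemma 2 simulates the gradient of any quadratic polynomial on $[0,1]^n$. Given an $\varepsilon$-solution, move every coordinate within $\sqrt\varepsilon$ of an endpoint to that endpoint. The resulting point satisfies the KKT conditions to within $\sqrt\varepsilon\,\mathrm{poly}$. By (F4), $\mathrm{EP}(\Phi)$ is CLS-hard.

If some group violates both conditions, Lemmas 2 and 3 give PPAD-hardness with an inverse-polynomial accuracy $\varepsilon'$. Take $\lceil1/\varepsilon'\rceil$ copies of every market, and require each participant to act identically on the copies. This multiplies the left side of (2.3) by $\lceil1/\varepsilon'\rceil$, so hardness holds for $\varepsilon=1$. $\square$

## 7. STABILITY OF THE FORECAST METHOD

For positive weights $\lambda$, put $T=(\lambda_iF_i^N)$ and $g=(g_i)$. Process (5.5) of [1], applied to the function $\langle T(v),w\rangle$, is

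$$\begin{aligned}\bar p^n&=\pi_+(p^n+\alpha g(v^n)),&\bar u^n&=\pi_{\Omega^N}\big(v^n-\alpha(T(v^n)+\nabla g^\top\bar p^n)\big),\\p^{n+1}&=\pi_+(p^n+\alpha g(\bar u^n)),&v^{n+1}&=\pi_{\Omega^N}\big(v^n-\alpha(T(\bar u^n)+\nabla g^\top\bar p^n)\big),\end{aligned}\tag{7.1}$$

where $\pi_+$ is the projection onto the nonnegative orthant. An *equilibrium pair* is an equilibrium together with its Lagrange multipliers. The second part of the next theorem is akin to the converse passivity theorems of control theory [24].

**Theorem 2.** *Let the model of Theorem 1 consist of a single group. If* (M) *holds with weights $\lambda$, then on every instance and for all sufficiently small $\alpha>0$, process* (7.1) *converges and every equilibrium pair is Lyapunov stable. If* (M) *fails, then for every positive $\lambda$ there is an instance satisfying the Slater condition whose only equilibrium pair is Lyapunov unstable for all sufficiently small $\alpha>0$.*

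**Proof.** Under (M), the function $\langle T(v),w\rangle$ satisfies condition (3.7) of [1]. Multipliers exist because the constraints are linear. The bound on the multipliers assumed in [1] is not needed, since it enters only through its product with the Lipschitz constant of $\nabla g$, which is zero. Theorem 1 and inequality (5.29) of [1] give convergence and stability.

Suppose (M) fails. Take the matrix (3.4) of Property 2, with $\det A_{I_0I_0}<0$ for some set $I_0$. Let $N$ be its number of terms and $v^*=(x^1,\dots,x^N)$. Perturbing these points, we may assume that $T_i(v^*)\ne0$ for all $i$. Stack the $i$th columns of the $U_\nu$, restricted to block $i$, into a vector $h_i$. Let $P_i$ be the orthogonal projector onto $h_i$ for $i\in I_0$, and let $P_i=0$ otherwise.

For rational $\tau>0$, put $G_i=\tau O_i(2I-P_i)$. Here $O_i$ is a rational orthogonal matrix that takes $-(2I-P_i)^{-1}T_i(v^*)$ into the open positive orthant. Let $G$ and $P$ be the corresponding block diagonal matrices. Then $T(v^*)+G^\top p^*=0$ for a unique $p^*>0$.

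Impose $G(w-v^*)\le0$, and restrict $w$ to a small cube centered at $v^*$. The Slater condition holds. For feasible $w$ we have $\langle T(v^*),w-v^*\rangle\ge c|w-v^*|$, where $c>0$ does not depend on the cube. If the cube is small, then $\langle T(w),w-v^*\rangle>0$ for feasible $w\ne v^*$. So the equilibrium pair is unique.

Near this pair, the multipliers of the cube constraints stay zero if they start at zero, and the other projections are inactive. In the remaining variables, the Jacobian of (7.1) is

$$I+\alpha\mathcal A+O(\alpha^2),\qquad\mathcal A=\begin{pmatrix}-Y&-G^\top\\G&0\end{pmatrix},\quad Y=\nabla T(v^*).$$

The eigenvalues $\zeta$ of $\mathcal A$ are the roots of

$$\det\big(\zeta^2I+\zeta Y+\tau^2(4I-3P)\big)=0.$$

Put $\zeta=\mathrm i\tau+\eta$, and split the space into the range and the kernel of $P$. Divide the first block row by $\mathrm i\tau$ and the second by $3\tau^2$. As $\tau\to\infty$, the determinant tends, locally uniformly in $\eta$, to $\det(2\eta I+Y_0)$, where $Y_0$ is the compression of $Y$ to the range of $P$. Moreover,

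$$\det Y_0=\det A_{I_0I_0}\prod_{i\in I_0}\frac{\lambda_i}{|h_i|^2}<0.$$

Thus $Y_0$ has a negative real eigenvalue. By Hurwitz's theorem, $\mathcal A$ has an eigenvalue with positive real part when $\tau$ is large. For this $\tau$ and all small $\alpha$, the Jacobian of (7.1) has an eigenvalue outside the unit disk, which implies instability. $\square$

## 8. ECONOMIC INTERPRETATION

The model describes the rules of competition on one market. The constraints describe how each firm's capacities and technology tie its markets together. Condition (M) says that the firms' costs can be converted into a common unit in which marginal costs are monotone. The conversion rates must be the same in all states of the market, because different markets may be in different states at once.

If no such rates exist, suitable constraints make some firm active. Once the others have reacted, its marginal cost falls with its output, even if its own cost function is convex. Under (S), the group still has a common objective, the worst-case cost $\Theta$, and descent on it yields approximate equilibria. Without (S), a nonmonotone group can reproduce any PPAD problem. The transition can come from the number of firms alone. By (4.1), the oligopoly with inverse demand $a-Q^4$ is polynomially solvable for five firms and PPAD-complete for six.

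These are worst-case statements for a fixed number of participants and for all linear constraints, including equalities and coefficients of both signs. Narrower families, such as network flow constraints, may admit further tractable models. Within the stated setting, and assuming that CLS contains problems not solvable in polynomial time, Theorems 1 and 2 yield a completeness property of Antipin's process. If any algorithm solves a single-group model in polynomial time under all linear constraints, then the suitably weighted forecast method converges on all its instances.
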